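# The Cost of Adversarial Training for Two-Layer ReLU Networks: A Sharp Threshold and Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard training of a two-layer ReLU network with weight decay on $n$ points never needs more than $n+1$ neurons. We ask how large a network adversarial training needs. Suppose that oppositely labeled points are at $\ell_\infty$ distance at least $\delta$, so that a robust classifier exists at every radius $\epsilon<\delta/2$. We show that two-layer networks have a sharp threshold at $\epsilon=\delta/4$. Below it, a deterministic algorithm robustly fits every such dataset with a network whose width and weight norm are $n^{O(\log n/\log\log n)}$, whatever the dimension. For $\delta/6<\epsilon<\delta/4$, this norm is optimal up to the constant in the exponent. Moreover, the worst-case norm is superpolynomial at every fixed radius $\epsilon>0$, even at unlimited width. Above $\delta/4$, the worst-case norm is $2^{n^{\Theta(1)}}$, and so is the worst-case width, even with unrestricted real weights. Consequently, quasi-polynomial training on arbitrary data can match the robust error of the best classifier at slightly more than twice the radius, and the factor two cannot be improved.

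## 1. Introduction

Adversarial training minimizes the worst loss over a neighborhood of each training point [15]. It is non-convex even for networks with one hidden layer. For standard training, Pilanci and Ergen [16] removed the non-convexity with an exact convex reformulation, whose approximability has since been studied in [10, 21]. Bai, Gautam, and Sojoudi [2] gave faster solvers and extended the approach to $\ell_\infty$ adversarial training, where their convex programs give upper bounds on the objective. Kuelbs, Lall, and Pilanci [12] obtained an exact adversarial formulation for polynomial activations.

Any such method can be efficient only if a robust two-layer network of moderate size exists. This raises two questions:

- **The attainable radius:** Up to what fraction of the class separation can two-layer networks be trained without exponential growth?
- **The cost below that radius:** How large must the weights be there? Does a small enough constant fraction make them polynomial?

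We show that the answer to the first question is exactly one quarter. For the second, we give a quasi-polynomial upper bound, show that it is tight on an interval of radii, and show that no constant fraction gives polynomial weights. Table 1 summarizes the results. All lower bounds are unconditional.

**Table 1.** Worst-case bounds for $n$ points in $[0,1]^d$, with fixed separation $\delta$, fixed radius $\epsilon$, and unrestricted $d$. Here $\lambda=\log n/\log\log n$, and $k$ is any integer with $\epsilon>\delta/(2k+4)$.

| Radius | Sufficient width and norm | Necessary norm, any width | Necessary width, any weights |
|---|---|---|---|
| $0<\epsilon\le\delta/6$ | $n^{O(\lambda)}$ | $n^{\Omega(\lambda^{1/k})}$ | open |
| $\delta/6<\epsilon<\delta/4$ | $n^{O(\lambda)}$ | $n^{\Omega(\lambda)}$ | open |
| $\delta/4<\epsilon<\delta/2$ | $2^{O(n\log\log n)}$ | $2^{n^{\Omega(1)}}$ | $2^{n^{\Omega(1)}}$ |

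Prior work on over-parameterized adversarial training includes Gao et al. [8], whose width requirement can be exponential in the dimension. Zhang et al. [25] showed that polynomial width suffices for Euclidean perturbations of well-separated data on the sphere. Their result does not extend to $\ell_\infty$ perturbations at a constant fraction of the separation, because the two norms can differ by $\sqrt d$.

A parallel line of work studies robust memorization with unrestricted depth [5, 11, 13, 24], where polynomially many parameters always suffice. The radius $\delta/4$ already appears there: Kim, Moon, and Yun [11] show that above it the first hidden layer may need $\min\{n-1,d\}$ neurons. Exponential lower bounds for two-layer networks are known for approximating prescribed functions [6, 19, 26]. Our setting prescribes only a sign or a margin, and only on $n$ cubes of equal size.

Our algorithm adapts the partial identifiers of Wigderson and Yehudayoff [22] to overlapping cubes. It is also related to Indyk's $\ell_\infty$ search trees [9], and its frequency trade-off resembles that of Fredman and Khachiyan [7]. The norm lower bounds build on Beigel's growth argument for decision lists [3]. They use doubly exponential scales like those in [1, 9].

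The main contributions are:

- A quasi-polynomial training algorithm for every radius below $\delta/4$, with an extension to arbitrary data (Section 3);
- Superpolynomial norm lower bounds at every fixed radius, which match the algorithm between $\delta/6$ and $\delta/4$ (Section 4);
- A proof that $\delta/4$ is also the exact threshold for width with unrestricted weights (Section 5).

### 1.1. Notations

A *network* of width $m$ and its weight-decay *cost* are

$$
f(x)=\sum_{j=1}^m\alpha_j(u_j^\top x+b_j)_+,\qquad
\operatorname{cost}(f)=\frac12\sum_{j=1}^m\big(\|u_j\|_2^2+b_j^2+\alpha_j^2\big).
$$

A dataset consists of points $x_1,\dots,x_n\in[0,1]^d$ with labels $y_i\in\{\pm1\}$. It is *$\delta$-separated* if $\|x_i-x_j\|_\infty\ge\delta$ whenever $y_i\ne y_j$. We always take $0<\delta\le1$.

The *box* of point $i$ is $\mathcal X_i=\{x:\|x-x_i\|_\infty\le\epsilon\}$. A classifier $f$ is *robust* at $i$ if $y_if>0$ on $\mathcal X_i$. It *fits* the dataset if $y_if\ge1$ on $\mathcal X_i$ for every $i$.

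We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The phrase "within $\eta$" refers to the $\ell_\infty$ norm. Matrices are treated as vectors of their entries.

## 2. The Adversarial Training Problem

### 2.1. Prior Work – Convex Adversarial Training

With the hinge loss and weight decay $\beta>0$, the problem studied in [2] is

$$
\min_f\ \frac1n\sum_{i=1}^n\max_{x\in\mathcal X_i}\big(1-y_if(x)\big)_++\beta\operatorname{cost}(f). \tag{2.1}
$$

The convex program in [2] additionally requires each neuron to keep one activation state on each box. Our lower bounds make no such requirement. They therefore apply to that program, to (2.1) itself, and to every other method that returns a network.

### 2.2. The Cost of Robustness

Let $p^\star$ be the infimum of $\operatorname{cost}(f)$ over networks of any width that fit a given dataset. This number determines how weak the regularization must be.

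If $\beta<1/(np^\star)$, then at sufficient width the value of (2.1) is below $1/n$, so every minimizer is robust at every point. Conversely, suppose that a minimizer has loss term at most $1/(2n)$. Doubling its output gives a fit, and comparison with the zero network gives $\beta\le2/p^\star$.

We study the worst case,

$$
\Lambda(n,\delta,\epsilon)=\sup p^\star,
$$

where the supremum is over all dimensions and all $\delta$-separated datasets with at most $n$ points.

## 3. A Quasi-Polynomial Training Algorithm

A *test* is a pair $(i,e)$, where $i\in[n]$ and $e$ is a coordinate vector or its negative. The test *excludes* point $j$ if $e^\top(x_i-x_j)\ge\delta/2$. Its *gate* is

$$
G_{i,e}(x)=h\big(e^\top(x-x_i)+\delta/4\big),
$$

where $h$ is an approximation to the unit step function, specified in Appendix A.1. When $\epsilon<\delta/4$, the gate is close to one on $\mathcal X_i$ and close to zero on the boxes of excluded points.

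For oppositely labeled points $i,j$, choose $e_{ij}$ with $e_{ij}^\top(x_j-x_i)\ge\delta$. The algorithm rests on the observation that

$$
\text{every point is excluded by }(j,e_{ij})\text{ or by }(i,-e_{ij}). \tag{3.1}
$$

**Algorithm 3.1 (Robust fitting).** Set $p=(\log n)^{-1/2}$. For a nonempty set $S\subseteq[n]$, define $F_S$ recursively.

1. For each $i\in S$, start with $S_i=S$ and $T_i=1$. While some test $(i,e)$ excludes more than $p|S_i|$ points of $S_i$, remove those points and multiply $T_i$ by $G_{i,e}$.
2. For each $j\in S_i$ with $y_j\ne y_i$, let $S_{ij}$ consist of the points of $S_i$ not excluded by $(j,e_{ij})$.
3. Set
$$
F_S=\sum_{i\in S}T_i\Big(y_i+2\sum_{j\in S_i:\,y_j\ne y_i}G_{j,e_{ij}}F_{S_{ij}}\Big). \tag{3.2}
$$

Finally, expand $2F_{[n]}$ into cosines of affine functions, and replace each cosine by a piecewise linear interpolant.

**Theorem 3.1.** *Let $n\ge16$, $0<\epsilon<\delta/4$, and $\gamma=\delta-4\epsilon$. On every $\delta$-separated dataset of $n$ points, Algorithm 3.1 returns a network that fits the data. Its width and cost are at most*

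$$
M=2^{O\left(\frac{\log^2n}{\log\log n}+\log^{3/2}n\cdot\log\frac1\gamma\right)}.
$$

*The algorithm is deterministic and uses $\operatorname{poly}(d)\,M$ operations.*

The proof is in Appendix A.1. Intuitively, Step 1 uses every test of point $i$ that makes appreciable progress. Once none remains, (3.1) forces the test of each opposing point to exclude almost everything. The recursion therefore has depth $O(\log n/\log\log n)$.

For data that are not separated, we first apply the known pruning procedure based on bipartite matching [4, 23].

**Corollary 3.2.** *Fix $0<2\epsilon<\epsilon'\le1/2$. Given any dataset, one can compute a network in time $\operatorname{poly}(d)\,n^{O(\log n/\log\log n)}$ with the following guarantee. It is robust at radius $\epsilon$ on at least as many points as any classifier whatsoever is at radius $\epsilon'$.*

## 4. Lower Bounds on the Weights

The next theorem shows that the superpolynomial cost in Theorem 3.1 cannot be avoided.

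**Theorem 4.1.** *Fix $0<\epsilon<\delta/2$. As $n\to\infty$:*

*(a) If $\epsilon>\delta/(2k+4)$ for a fixed integer $k\ge1$, then*
$$
\Lambda(n,\delta,\epsilon)\ge n^{\Omega\left((\log n/\log\log n)^{1/k}\right)}.
$$

*(b) If $\epsilon>\delta/4$, then $\Lambda(n,\delta,\epsilon)\ge2^{\Omega(n^{1/13})}$.*

*Moreover, for every $a>0$ there is $c>0$ such that $\Lambda(n,\delta,c\delta/\log\log n)>n^a$ for all large $n$. All these bounds are witnessed by explicit datasets of dimension at most $n$.*

The proof is in Appendix A.3. It applies unchanged to every continuous activation $\phi$ with $|\phi(t)|\le|t|$.

The idea is to start where a smoothed version of the network is large and walk along a random path to a box of the opposite sign. The value must change at some step. If that step was chosen from many alternatives, then taking several alternatives at once produces a much larger value. We arrange the dataset so that the walk can be repeated from the resulting point. A single box contains exponentially many such combinations, which keeps the dataset small.

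Combining the two theorems gives the order of the cost on both sides of the threshold.

**Corollary 4.2.** *For fixed $\delta$ and $\epsilon$,*

$$
\log\Lambda(n,\delta,\epsilon)=
\begin{cases}
\Theta(\log^2n/\log\log n),&\delta/6<\epsilon<\delta/4,\\
n^{\Theta(1)},&\delta/4<\epsilon<\delta/2.
\end{cases}
$$

## 5. The Threshold for Width

Exponentially large weights can have short binary descriptions. Thus Theorem 4.1(b) alone does not rule out an efficient algorithm above $\delta/4$. For that purpose we need a lower bound on the width that holds all the way down to the threshold.

The *bars dataset* consists of $2N$ images of size $N\times N$ with background value $\delta/2$. Each positive image has one row of value $\delta$. Each negative image has one column of value $0$. The dataset is $\delta$-separated. For $\epsilon<\delta/4$, it is fitted by a multiple of

$$
\sum_{i,j}\Big[(x_{ij}-\delta/2-\epsilon)_+-(\delta/2-\epsilon-x_{ij})_+\Big].
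$$

For $\epsilon>\delta/4$, its boxes encode the row-or-column promise familiar from symmetric alternation [18].

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\epsilon=(1+\eta)\delta/4$, where $0<\eta<1$. If a network of width $m$, with arbitrary real weights, is robust on at least $q$ images of each class of the bars dataset, then*

$$
q\le C(\log m+1/\eta)^{80}.
$$

The proof is in Appendix A.4. It finds a smaller copy of the problem on which every component of the network is either affine or of controlled size relative to the margin. The norm lower bound then applies.

In particular, the factor two in Corollary 3.2 is optimal. Suppose that $\epsilon'/2<\epsilon\le\epsilon'<1/2$, and choose $\delta\le1$ with $2\epsilon'<\delta<4\epsilon$. On the bars dataset, the $\ell_\infty$ nearest-neighbor rule is robust at every point at radius $\epsilon'$. Every network of width $2^{n^{o(1)}}$ has robust accuracy at most $1/2+o(1)$ at radius $\epsilon$.

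## 6. Concluding Remarks

Two-layer ReLU networks of quasi-polynomial size can reach any fixed fraction below one half of the optimal robust radius $\delta/2$. In the worst case they can reach no fixed fraction above one half. Networks of polynomial cost can reach no fixed fraction at all. These limits come from the architecture, so no convex reformulation or faster solver can remove them.

Several questions remain. For $\epsilon\le\delta/6$, our upper and lower bounds on the cost do not match. Below $\delta/4$, our lower bounds concern the cost, and we do not determine the width needed when the weights are unrestricted. The single radius $\epsilon=\delta/4$ is not settled, and the exponents $13$ and $80$ have not been optimized.

## Appendix A. Proofs

Besides elementary tail bounds, we use two classical results.

- **Markov's polynomial inequality:** A real polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le(2D^2/a)\max_{[0,a]}|P|$.
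- **Prékopa's theorem [17]:** Every marginal of a log-concave function is log-concave.

### A.1. Proof of Theorem 3.1

**Size of the recursion.** A test never excludes its own point, so $i\in S_i$ and $j\in S_{ij}$. By (3.1), every point of $S_{ij}$ is excluded by $(i,-e_{ij})$. Since Step 1 has stopped, $|S_{ij}|\le p|S_i|$. The recursion therefore has at most

$$
K=\lfloor\log n/\log(1/p)\rfloor+1=O(\log n/\log\log n)
$$

levels. Counting a coefficient 2 as two terms, $F_{[n]}$ expands into a signed sum of at most $A=(3n^2)^K$ products of gates.

Along a branch of the recursion, the sets are nested and nonempty. Each gate added in Step 1 shrinks the current set by a factor of at most $1-p$. Each product thus has at most $w=\lceil p^{-1}\ln n\rceil+K=O(\log^{3/2}n)$ gates.

**Correctness with ideal gates.** Fix a point $z$ and an input $x\in\mathcal X_z$. Suppose for now that all gate values at $x$ lie in $[0,1]$, that the gates of $z$ equal one, and that the gates excluding $z$ equal zero. We show by induction that $y_zF_S(x)\ge1$ whenever $z\in S$.

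If $T_i(x)>0$, then $z\in S_i$. If also $G_{j,e_{ij}}(x)>0$, then $z\in S_{ij}$. Hence every nonzero term of the inner sum in (3.2) has sign $y_z$. If $y_i=y_z$, the parenthesis multiplied by $y_z$ is at least one. If $y_i\ne y_z$, the term $j=z$ makes it at least $-1+2=1$. Finally, $T_z(x)=1$, which completes the induction.

**Conversion to a network.** Let $q=\lceil162\gamma^{-2}\ln(8Aw)\rceil$, and define

$$
h(t)=\mathbb P\Big\{\operatorname{Binomial}\Big(q,\frac{1+\sin t}2\Big)>\frac q2\Big\}.
$$

This is a trigonometric polynomial of degree at most $q$ with values in $[0,1]$.

On $\mathcal X_z$, every gate argument lies in $[-2,2]$. It is at least $\gamma/4$ for a gate of $z$, and at most $-\gamma/4$ for a gate excluding $z$. In these two cases $|\sin t|\ge\gamma/9$. By Hoeffding's inequality, the gate differs from its ideal value by at most $e^{-q\gamma^2/162}\le1/(8Aw)$. Replacing these gates by their ideal values changes $F_{[n]}(x)$ by at most $1/8$. Thus $y_zF_{[n]}\ge7/8$ on $\mathcal X_z$.

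The Fourier coefficients of $h$ have modulus at most one. Consequently, $F_{[n]}$ is a sum of at most $B=A(2q+1)^w$ terms $c\cos(\xi^\top x+\theta)$, with $|c|\le1$ and $\|\xi\|_1\le qw$.

On the boxes, $|\xi^\top x|\le2qw$. Interpolate each cosine on this interval with mesh $1/(8B)$. This uses $O(qwB)$ neurons per cosine, each with parameter norm $O(qw)$, and the total error is at most $1/8$. Doubling the output gives margin at least $3/2$, which leaves room to round the parameters to $O(\log(qwB))$ bits.

The width and cost are $(qwB)^{O(1)}$, and the number of operations is $\operatorname{poly}(d)(qwB)^{O(1)}$. Since $\log(qwB)=O(K\log n+w\log q)$, the theorem follows. $\square$

### A.2. Proof of Corollary 3.2

Join oppositely labeled points whose distance is at most $2\epsilon'$. The points where any classifier is robust at radius $\epsilon'$ form an independent set of this bipartite graph. A maximum independent set can be computed in polynomial time by bipartite matching, and it is $2\epsilon'$-separated. Apply Theorem 3.1 to it, repeating points if there are fewer than 16. $\square$

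### A.3. Proofs of Theorem 4.1 and Corollary 4.2

Call $G$ a *$B$-ridge average* on a set $\Omega$ if $G=\mathbb E\varphi$ on $\Omega$, where $\varphi$ is a jointly measurable random function on the whole space, $|\varphi|\le B$, and each realization depends on at most two linear forms of its input.

This property is preserved by affine substitutions and by averaging. The bounds $B$ add under sums. A continuous function of two linear forms that is bounded by $B$ on $\Omega$ qualifies, by truncation. In particular,

$$
\text{a network }f\text{ is a }\big(3\sqrt d\,\operatorname{cost}(f)\big)\text{-ridge average on }[-1,2]^d. \tag{A.1}
$$

**Lemma A.1.** *Let $G$ be a $B$-ridge average on the whole space. Let $F(z)=\mathbb E\,G(z+\sigma\xi)$, where $\xi$ is standard Gaussian and $0<\sigma\le1$. For every $z$, every set $I$ of $C$ coordinates, and every integer $D\ge1$,*

$$
\Big|\frac1C\sum_{i\in I}\big(F(z+e_i)-F(z)\big)\Big|
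\le\frac{6D^2}{\sigma\sqrt C}\Big(\max_{b\in\{0,1\}^I}|F(z+b)|+2^{-D}B\Big).
$$

*Proof.* Fix a realization $\varphi$. There is an orthogonal projection $P$ of rank at most two with $\varphi=\varphi\circ P$. Its Gaussian smoothing $\psi$ also satisfies $\psi=\psi\circ P$.

Write the Gaussian kernel as a convolution of $j$ kernels of variance $\sigma^2/j$. The derivative of each in direction $v$ has $L^1$ norm at most $\sqrt j\|v\|_2/\sigma$. For $|S|=j$, the mixed unit difference in the coordinates of $S$ therefore satisfies

$$
|\Delta_S\psi|\le B(\sqrt j/\sigma)^j\prod_{i\in S}\|Pe_i\|_2.
$$

We have $\sum_{i\in I}\|Pe_i\|_2\le\sqrt{2C}$ and $j!\ge j^{j/2}$. Summing over $S\subseteq I$ and averaging over $\varphi$ gives

$$
\sum_{|S|=j}|\Delta_SF(z)|\le B(\sqrt{2C}/\sigma)^j.
$$

Let $b$ have independent Bernoulli$(p)$ entries on $I$. Then

$$
\mathbb E F(z+b)=\sum_{S\subseteq I}p^{|S|}\Delta_SF(z).
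$$

For $0\le p\le\sigma/(3\sqrt C)$, truncating this polynomial at degree $D$ changes it by at most $2^{-D}B$. Its derivative at zero is $\sum_{i\in I}(F(z+e_i)-F(z))$. Apply Markov's polynomial inequality to the truncation. $\square$

**The tree.** Fix integers $k,L\ge1$ and $r\ge2$, and a number $0<\eta\le1/2$. Set

$$
g=\big\lceil\log\big(36(kL)^3/\eta\big)\big\rceil,\qquad g_i=gr^{i-1},\qquad C_i=2^{4g_i}.
$$

Consider a tree of depth $k$. The root has $C_1$ children of each sign. A node at depth $1\le i<k$ has $C_{i+1}$ children, which inherit its sign. There are at most $2^{1+8g_i}$ nodes at depth $i$. Let $N$ be the number of leaves.

For a node $v$, let $\mathbf 1_v\in\{0,1\}^N$ indicate the leaves in its subtree. Let $\pi(v)$ be the sum of $\mathbf 1_u$ over the non-root nodes $u$ on the path to $v$, including $v$. In particular, $\pi(\text{root})=0$.

An internal node at depth $i\ge0$ has *gain* $g_{i+1}$. A *history* is a sequence $(v_1,\dots,v_{t-1})$ of internal nodes with total gain at most $L$. Thus $t\le L+1$.

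Put $d=(L+1)N$, and divide $x\in\mathbb R^d$ into blocks $x^1,\dots,x^{L+1}$. Given a history and a leaf $\ell$, a *probe* is any point satisfying

$$
x^s\in\pi(v_s)+\{0,1\}^N\quad(s<t),\qquad x^t=\pi(\ell),\qquad x^s=0\quad(s>t).
$$

Its label is the sign of $\ell$.

**Proposition A.2.** *Suppose that $d\le2^L$. No $2^{L-1}$-ridge average $G$ satisfies $yG\ge1$ within $\eta$ of every probe of label $y$, for both labels $y$.*

*Proof.* Suppose that such a $G$ exists, and extend it to the whole space by its representation. Introduce a variable $z_{s,u}$ for each block $s$ and each non-root node $u$. Define

$$
(Az)^s=\sum_uz_{s,u}\mathbf 1_u,\qquad
F(z)=\mathbb E\,G\big(A(z+\sigma\xi)\big),\qquad
\sigma=\frac{\eta}{3\sqrt{kL}}.
$$

Each coordinate of $\sigma A\xi$ has variance $\eta^2/(9L)$. Hence

$$
\mathbb P\{\|\sigma A\xi\|_\infty>\eta\}\le2de^{-9L/2}\le2^{-L-1}.
$$

It follows that $yF(z)\ge1/2$ whenever $Az$ is a probe of label $y$. Also, $|F|\le2^{L-1}$ everywhere.

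We now extend a history indefinitely. Alongside a history $(v_1,\dots,v_{t-1})$ of total gain $\Gamma$, we maintain a vector $z$ with three properties. For $s<t$, its block $s$ indicates the path to $v_s$ together with some children of $v_s$. Its remaining blocks are zero. Finally,

$$
M:=\max\{|F(z)|,1/2\}\ge2^{\Gamma-1}.
$$

The empty history and $z=0$ have these properties.

Choose $y$ with $yF(z)\le0$. In block $t$, add the nodes of the path to a uniformly random leaf of sign $y$, one at a time. The endpoint maps to a probe, so $yF$ increases by at least $M$.

Some step has expected increase at least $M/k$. Thus there is an internal node $v$, at some depth $i$, where the average increase over the $C_{i+1}$ possible next nodes is at least $M/k$. Apply Lemma A.1 there with $D=L$. It gives a vector $z'$, obtained by adding the path to $v$ and some children of $v$, such that

$$
|F(z')|+\frac12\ge\frac{M\sigma\,2^{2g_{i+1}}}{6kL^2}\ge2^{g_{i+1}+1}M.
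$$

The last inequality uses the definition of $g$. Since $M\ge1/2$, we obtain $|F(z')|\ge2^{\Gamma+g_{i+1}-1}$.

The bound $|F|\le2^{L-1}$ now gives $\Gamma+g_{i+1}\le L$. Appending $v$ therefore produces another history, and $z'$ has the three properties. This contradicts the bound on the length of a history. $\square$

**The dataset.** For each history and leaf $\ell$, create one point with the sign of $\ell$ as its label. Its blocks are

$$
\pi(v_s)+\tfrac12\mathbf 1\quad(s<t),\qquad
\pi(\ell)+e_\ell-\tfrac12\mathbf 1\quad(s=t),\qquad
-\tfrac12\mathbf 1\quad(s>t).
$$

All coordinates lie in $[-1/2,k+1/2]$. Every probe is within $1/2$ of a data point with the same label.

Consider oppositely labeled points with final blocks $t\ge t'$, and let $\ell$ be the leaf of the first. In coordinate $(t,\ell)$, the first equals $k+1/2$. The second equals $-1/2$, either because $t'<t$ or because its leaf has the other sign. The separation is therefore $k+1$.

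Rescale the data to $[0,\delta]^d$. If $d\le2^L$, then Proposition A.2 and (A.1) show that every fitting network satisfies

$$
\operatorname{cost}(f)>\frac{2^{L-1}}{3\sqrt d}
\qquad\text{whenever}\qquad
\epsilon\ge\frac{(1/2+\eta)\delta}{k+1}. \tag{A.2}
$$

**Counting the points.** Pad each history with copies of the root to length $L$. Give the root weight one, and give every other internal node weight $2^{-10\,\mathrm{gain}/r}$. The weight of a sequence is the product of the weights of its entries. All sequences of length $L$ have total weight at most

$$
\Big(1+\sum_{i=1}^{k-1}2^{1+8g_i-10g_i}\Big)^L\le(1+1/L)^L<3.
$$

Each padded history has weight at least $2^{-10L/r}$. Accounting for the length and the leaf, the dataset has at most $3d\,2^{10L/r}$ points. When $k=1$, the root is the only internal node, and there are at most $d$ points.

**Proof of Theorem 4.1.** For (b), take depth one and a fixed, sufficiently small $\eta$. Then $d=O(L^{13})$, so we may choose $L=\Omega(n^{1/13})$ in (A.2).

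For (a), take depth $k+1$ and a fixed, sufficiently small $\eta$. Set

$$
r=\Big\lfloor\Big(\frac{\log n}{c_0\log\log n}\Big)^{1/k}\Big\rfloor,
\qquad L=\Big\lfloor\frac{r\log n}{30}\Big\rfloor.
$$

Here $g=O(\log\log n)$, so a large constant $c_0$ ensures $gr^k\le(\log n)/30$. Then $N\le2n^{8/30}$, and there are at most $6(L+1)n^{18/30}\le n$ points for large $n$. Also $d\le n\le2^L$. Inequality (A.2) gives cost $n^{\Omega(r)}$.

For the final assertion, take $r=\lceil30(a+2)\rceil$, $\eta=1/2$, and depth $\lfloor\log\log n/(2\log r)\rfloor$, with the same formula for $L$. The largest $g_i$ is $O(\sqrt{\log n}\log\log n)$, so the same count applies. With $c=2\log r$, inequality (A.2) gives cost at least $n^{a+3/2}/12$. $\square$

**Proof of Corollary 4.2.** Only the upper bound for $\delta/4<\epsilon<\delta/2$ remains. With ideal step functions,

$$
\sum_i y_i\prod_{j:\,y_j\ne y_i}h\big(e_{ji}^\top(x-x_i)+\delta/2\big)
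$$

fits the data. The conversion in Appendix A.1 applies with $A=w=n$ and with $\gamma/4$ replaced by $\delta/2-\epsilon$. It gives width and cost $2^{O(n\log\log n)}$. $\square$

### A.4. Proof of Theorem 5.1

Throughout this subsection, $L$ is a sufficiently large integer and $M=2^L$. A *row matrix* is a square matrix with entries in $[-1,1]$ and a row of ones. A *column matrix* has entries in $[-1,1]$ and a column of minus ones.

The first lemma handles cancellation between neurons. It groups them into pieces whose sizes can be detected from values of the network. Isolating kinks along a generic line is also used in [20].

**Lemma A.3.** *Let $f$ be a network of width at most $M$ on $\mathbb R^d$, where $3\le d\le M$. Let $\Omega=[-3,3]^d$ and $0<\zeta\le1$. On $\Omega$, the function $f$ is an affine function plus at most $M$ continuous pieces $\varphi_j$. Each piece has a hyperplane $H_j$ and a size $W_j=\max_\Omega|\varphi_j|$ such that:*

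*(a) The piece $\varphi_j$ depends on at most two linear forms.*

*(b) It is affine on every convex subset of $\Omega$ whose points have Euclidean distance greater than $\zeta$ from $H_j$.*

*(c) There is a random affine map $\Phi_j$ such that, for every $x\in H_j\cap[-2,2]^d$, we always have $\|\Phi_j(x)-x\|_2\le\zeta$, and*
$$
\mathbb E|f(\Phi_j(x))|\ge\zeta^2M^{-12}W_j.
$$

*Proof.* Choose a unit vector $v$ with $|u_j^\top v|\ge\|u_j\|_2/M^2$ for all $j$. A random unit vector violates each condition with probability at most $\sqrt d/M^2$, so such a $v$ exists.

Using $(t)_+=t+(-t)_+$ and rescaling, write $f=\text{affine}+\sum_i\alpha_i(h_i)_+$ on $\Omega$. Here the $h_i$ are distinct affine functions, each has a zero in $\Omega$, and $\nabla h_i^\top v=1$. Thus $1\le\|\nabla h_i\|_2\le M^2$, and $|h_i|\le6M^3$ on $\Omega$.

Define the distance between indices $i,i'$ as $\max_\Omega|h_i-h_{i'}|$. The distance between two clusters of indices is the smallest distance between their members. Put $\theta=\zeta/(4M)$ and $\alpha(C)=\sum_{i\in C}\alpha_i$.

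Start with singleton clusters, each led by its only member. While the two closest clusters $C,C'$ have distance $s\le\theta$, merge them. If their leaders are $j,j'$, make $j'$ the new leader and record the piece

$$
\varphi_j=\alpha(C)\big((h_j)_+-(h_{j'})_+\big).
$$

For each final cluster $C$ with leader $j$, record $\varphi_j=\alpha(C)(h_j)_+$ and set $s=\theta$. The pieces sum to $\sum_i\alpha_i(h_i)_+$.

Let $H_j=\{h_j=0\}$. The merge distances are nondecreasing. In both cases, therefore, $C$ has distance at least $s$ from its complement. Its members, and $j'$ if present, have distance at most $Ms\le\zeta/4$ from $j$. This proves (a) and (b), and gives

$$
W_j\le24M^4\zeta^{-1}s\,|\alpha(C)|. \tag{A.3}
$$

For (c), put $\zeta'=\zeta/(4M^3)$ and $s'=s\zeta'/(24M^3)$. Let $u$ be uniform in $[-\zeta',\zeta']^d$. The function $\psi(t)=f(x+u+tv)$ has kinks at $t_i=-h_i(x+u)$, with slope jumps $\alpha_i$.

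Fix $i\in C$ and $i'\notin C$. If $\|\nabla(h_i-h_{i'})\|_1\le s/12$, then $|h_i-h_{i'}|\ge s/2$ throughout $\Omega$. Otherwise, some partial derivative has magnitude at least $s/(12M)$. In either case,

$$
\mathbb P\{|t_i-t_{i'}|\le s'\}\le\frac{12Ms'}{s\zeta'}=\frac1{2M^2}.
$$

With probability at least $1/2$, the set $\bigcup_{i\in C}[t_i-s',t_i+s']$ therefore contains no kink from outside $C$. On each component of this set, $\psi$ is affine on the first and last segments of length $s'$. Summing the slope changes over the components gives

$$
s'|\alpha(C)|\le\sum_{i\in C}\big(|\psi(t_i-s')|+2|\psi(t_i)|+|\psi(t_i+s')|\big).
$$

Independently choose $i$ uniformly from $C$, and choose $\lambda=-1,0,1$ with probabilities $1/4,1/2,1/4$. Define

$$
\Phi_j(x)=x+u+\big(\lambda s'-h_i(x+u)\big)v.
$$

For $x\in H_j\cap[-2,2]^d$, the displacement is at most $\|u\|_2+s'+Ms+M^2\|u\|_2\le\zeta$. In particular, all points used above lie in $\Omega$. Finally, $\mathbb E|f(\Phi_j(x))|\ge s'|\alpha(C)|/(8M)$. Together with (A.3), this proves (c) for large $M$. $\square$

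The second lemma places a smaller copy of the problem inside one slab of a list and outside all later slabs. Its proof repeatedly restricts to hyperplanes, in the spirit of [14].

**Lemma A.4.** *Let $s\ge1$ be an integer, $T=s+3L^3$, and $N=16L^{12}T^4$. Suppose that $N^2\le M$. Let*
$$
S_j=\{x\in\mathbb R^{N\times N}:w_j^\top x\in Y_j\},\qquad j\in[m],
$$
*where $m\le M$ and each $Y_j$ is a nonempty compact interval. There are an affine map $\Psi:[-1,1]^{s\times s}\to\mathbb R^{N\times N}$ and an index $j^\star\in\{0,\dots,m\}$ such that:*

*(a) Every $\Psi(Z)$ is within $1/(4L)$ of $[-1,1]^{N\times N}$. If $Z$ is within $\tau$ of a row matrix, then $\Psi(Z)$ is within $\tau+1/(4L)$ of a row matrix. The same holds for column matrices.*

*(b) If $j^\star\ge1$, then $w_{j^\star}^\top\Psi(Z)$ is a constant in $Y_{j^\star}$.*

*(c) The image of $\Psi$ misses $S_j$ for every $j>j^\star$.*

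*Proof.* Put $\kappa=L^{-5}$ and $K=2L^2$. Let $\mathcal W$ consist of the $w_j$ and the coordinate vectors, so $|\mathcal W|\le2M$. Call a subspace $V$ *admissible* if it is spanned by at most $K$ elements of $\mathcal W$. Write $P_V$ for its orthogonal projection.

**Step 1: Choosing rows and columns.** A row or column is *heavy* for $V$ if the sum of $\|P_Ve_l\|_2^2$ over its entries $l$ exceeds $\kappa^2/(4T^3)$. The sum over all entries is at most $K$. An admissible subspace therefore has at most $4KT^3/\kappa^2=N/(2T)$ heavy rows, and at most that many heavy columns.

A random set of $T$ rows contains at least $3L^3$ heavy rows with probability at most $2^{-3L^3}$. There are at most $2^{(L+2)K}$ admissible subspaces. By a union bound, we can fix a set $I$ of $T$ rows and a set $J$ of $T$ columns that each have fewer than $3L^3$ heavy members for every admissible $V$.

An entry of $I\times J$ is *free* for $V$ unless its row and column are both heavy. Let $\mathcal P(V)$ be the set of matrices with entries in $[-1,1]$ supported on the free entries. This set shrinks as $V$ grows.

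Every $p\in\mathcal P(V)$ splits into at most $2T$ parts, each having at most $T$ entries and lying in one row or column that is not heavy. Cauchy–Schwarz gives

$$
\|P_Vp\|_2\le\kappa\qquad(p\in\mathcal P(V)). \tag{A.4}
$$

Let $x_0$ equal $1$ on $I\times J^c$, equal $-1$ on $I^c\times J$, and equal zero elsewhere.

**Step 2: The search state.** A state consists of a subspace $V$, a point $a$, a scale $\sigma>0$, and a bounded convex polyhedron $Q\subseteq V^\perp$. Write $\Pi=P_{V^\perp}$. The inequalities defining $Q$ may be strict, and their normals are nonzero multiples of vectors $\Pi w$ with $w\in\mathcal W$.

Let $\mu$ be standard Gaussian measure on $V^\perp$, and let $\mathbb B$ be its Euclidean unit ball. Define

$$
\mathcal R(\rho)=a+\sigma Q+\Pi\mathcal P(V)+\rho\mathbb B.
$$

Initially, take $V=\{0\}$, $a=x_0$, $\sigma=L^{-3}$, and $Q=[-L,L]^{N\times N}$. Then $\mu(Q)\ge1/2$.

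For $w\notin V$, *slicing* at $w^\top u=t$ means the following operation. Put $V'=V+\operatorname{span}(w)$ and $u_t=t\Pi w/\|\Pi w\|_2^2$. Write $Q\cap\{w^\top u=t\}=u_t+Q'$, and replace $(V,a,Q)$ by $(V',a+\sigma u_t,Q')$.

For any admissible $V'\supseteq V$, with $\Pi'=P_{(V')^\perp}$, inequality (A.4) gives

$$
(\Pi-\Pi')p\in\kappa\mathbb B\qquad(p\in\mathcal P(V')). \tag{A.5}
$$

We perform a binary search over an interval $(j^\star,j^+]$ of undecided indices, initially $(0,m]$. The regions $\mathcal R(\kappa)$ at the ends of successive rounds will be nested. Each will miss the slabs with index above $j^+$. When $j^\star\ge1$, the function $w_{j^\star}^\top x$ will be constant on the region, with value in $Y_{j^\star}$.

**Step 3: One round.** We first create room for the changes made in the round. Let $u_0$ be the mean of $\mu$ conditioned on $Q$. Suppose that $u_0$ has Euclidean distance at most $1/4$ from a defining hyperplane of $Q$. Then at least half the mass of $Q$ lies at distance at most $1/2$ from that hyperplane, all on one side.

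An interval of length $1/2$ has Gaussian measure below $1/5$. Hence some parallel slice has Gaussian measure at least $2\mu(Q)$ in its own dimension. Take that slice and repeat. The measure doubles each time, so eventually $u_0+\mathbb B/4\subseteq Q$. Applying (A.5) once to the entire sequence of slices shows that the new $\mathcal R(0)$ lies in the old $\mathcal R(\kappa)$.

Put $\vartheta=1/(4L)$, and replace $(a,\sigma)$ by $(a+\vartheta\sigma u_0,(1-\vartheta)\sigma)$. Convexity gives

$$
(1-\vartheta)Q+\vartheta u_0+(\vartheta/4)\mathbb B\subseteq Q.
$$

We check below that $\sigma\ge L^{-3}/2$ throughout, so $\vartheta\sigma/4\ge4\kappa$. The current $\mathcal R(4\kappa)$ thus lies in the region from the preceding round.

Now examine the upper half of the undecided indices, rounding its size up. For each examined index $j$, let $[l_j,r_j]$ be the interval of numbers $t$ such that

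$$
w_j^\top(a+\Pi p+e)+\sigma t\in Y_j
\quad\text{for some }p\in\mathcal P(V),\ e\in\kappa\mathbb B. \tag{A.6}
$$

Let $U$ have distribution $\mu$ conditioned on $Q$.

*Case 1: For every examined $j$, one of the events $w_j^\top U<l_j$ and $w_j^\top U>r_j$ has probability at least $1-1/(2M)$.*

Intersect $Q$ with these conditions. At least half its measure remains, and the new $\mathcal R(\kappa)$ misses every examined slab. Decrease $j^+$ accordingly.

*Case 2: For some examined $j$, both $w_j^\top U\ge l_j$ and $w_j^\top U\le r_j$ have probability greater than $1/(2M)$.*

Set $j^\star=j$. If $w_j\in V$, then $0\in[l_j,r_j]$ and $w_j^\top a\in Y_j$, so no change of state is needed.

Otherwise, let $t$ be the point of $[l_j,r_j]$ nearest to a median of $w_j^\top U$. Both sides of $t$ have probability at least $1/(2M)$. Each side therefore contains a slice of Gaussian measure at least $\mu(Q)/(2M)$. The measure of a slice is log-concave in its position by Prékopa's theorem. The slice at $t$ thus also has measure at least $\mu(Q)/(2M)$.

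Take the subspace $V'$ and polyhedron $Q'$ of this slice. Choose $p,e$ as in (A.6). Write $p=p_1+p_2$, where $p_2$ is the restriction of $p$ to the entries still free for $V'$. Use the new anchor

$$
a'=a+\sigma u_t+\Pi p_1+e+(\Pi-\Pi')p_2.
$$

Since $w_j^\top\Pi'=0$, we have $w_j^\top a'\in Y_j$. A point $a'+\sigma u'+\Pi'p'+e'$ of the new $\mathcal R(\kappa)$ equals

$$
a+\sigma(u_t+u')+\Pi(p_1+p')
+\big[e+e'+(\Pi-\Pi')(p_2-p')\big].
$$

The matrices $p_1,p'$ have disjoint supports, so $p_1+p'\in\mathcal P(V)$. By (A.5), the bracket lies in $4\kappa\mathbb B$. This proves the required nesting.

Each round at least halves the number of undecided indices. There are at most $L+1$ rounds, so $\sigma\ge L^{-3}/2$ as claimed.

Each round loses at most a factor $2M$ in Gaussian measure, and each slice made to create room gains a factor two. There are thus at most $1+(L+1)^2$ slices of that kind, and at most $L+1$ others. Their total is at most $K$, so every subspace used is admissible.

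**Step 4: The embedding.** In the final state, choose $x^\star\in a+\sigma Q$. Choose sets $I'\subseteq I$ and $J'\subseteq J$ of size $s$ with no heavy members. Define $p(Z)$ to equal $Z$ on $I'\times J'$, equal $1$ on $I'\times(J\setminus J')$, equal $-1$ on $(I\setminus I')\times J'$, and equal zero elsewhere. Set

$$
\Psi(Z)=x^\star+\Pi p(Z).
$$

Since $p(Z)\in\mathcal P(V)$, properties (b) and (c) follow from the search.

Put $\omega=L^{-2}+\kappa$. By nesting, every point of $x^\star+\Pi\mathcal P(V)$ is within $\omega$ of $x_0+\mathcal P(\{0\})$. For a free entry $l$, apply this to $p=\pm e_l$ and use (A.4). It gives $|x_l^\star|\le\omega+\kappa$.

Consequently, $\Psi(Z)$ is within $\omega+2\kappa$ of $x_0+p(Z)$ on the free entries and outside $I\times J$. Its remaining entries are within $\omega$ of $[-1,1]$, and they lie outside the rows $I'$ and the columns $J'$. A row of ones in $Z$ extends to a full row of ones in $x_0+p(Z)$, and similarly for a column of minus ones. Since $\omega+2\kappa\le1/(4L)$, property (a) follows. $\square$

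**Proof of Theorem 5.1.** Let $L$ be the smallest integer exceeding $\log m$, $1/\eta$, and a sufficiently large absolute constant. Consider the tree of Appendix A.3 with depth one and parameters $L'=18L$, $\eta'=1/(8L)$. Set $s=(L'+1)C_1=O(L^{17})$, and let $N=O(L^{80})$ be given by Lemma A.4. We assume $q\ge N$ and derive a contradiction.

Rescale the images so that the background is zero and the bars have values $\pm2$. The radius becomes $1+\eta$. Select $N$ rows and $N$ columns whose images are classified robustly. Outside their intersection, fix the entries to $1$ on selected rows, $-1$ on selected columns, and zero elsewhere. The resulting network $f$ on $\mathbb R^{N\times N}$ is positive within $1/L$ of every row matrix and negative within $1/L$ of every column matrix.

Apply Lemma A.3 with $\zeta=M^{-2}$, and order the pieces by increasing $W_j$. Apply Lemma A.4 to the slabs

$$
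S_j=\{x:\operatorname{dist}_2(x,H_j)\le2j\zeta\}.
$$

We will use the following fact. Every $Z\in[-1/2,1/2]^{s\times s}$ is an average of row matrices. Indeed, let the $i$th matrix have ones in row $i$, and entries $(sZ_{ab}-1)/(s-1)$ elsewhere. These entries lie in $[-1,1]$ because $s\ge4$. By symmetry, $Z$ is also an average of column matrices.

If $j^\star=0$ or $W_{j^\star}=0$, then $f\circ\Psi$ is affine. It is positive on row matrices and negative on column matrices, contradicting this fact.

Otherwise, translate $\Psi$ by Euclidean distance at most $2j^\star\zeta$ so that its image lies in $H_{j^\star}$. Define

$$
G(Z)=\frac{M^{16}}{W_{j^\star}}\,
\mathbb E f\big(\Phi_{j^\star}(\Psi(Z))\big),
\qquad Z\in[-1,1]^{s\times s}.
$$

Suppose that $Z$ is within $1/(2L)$ of a row matrix. Every argument of $f$ in this expectation is within

$$
\frac1{2L}+\frac1{4L}+(2M+1)\zeta\le\frac1L
$$

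of a row matrix. All the values are therefore positive, and Lemma A.3(c) gives $G(Z)\ge1$. Likewise, $G(Z)\le-1$ within $1/(2L)$ of a column matrix.

For $j>j^\star$, the convex image of $\Phi_{j^\star}\circ\Psi$ stays at distance greater than $\zeta$ from $H_j$. These pieces contribute only affine functions. The remaining pieces have size at most $W_{j^\star}$. Hence $G=A+G_0$, where $A$ is affine and $G_0$ is an $M^{17}$-ridge average.

The sign conditions give $A\ge-M^{17}$ on row matrices and $A\le M^{17}$ on column matrices. By the averaging fact, $|A|\le M^{17}$ on $[-1/2,1/2]^{s\times s}$. Thus $|A|\le2M^{17}$ on the full cube. Since $3M^{17}\le2^{L'-1}$, the function $G$ is a $2^{L'-1}$-ridge average there.

It remains to embed the depth-one probes. Index the $s$ rows by pairs $(t,\ell)$ with $\ell$ a positive leaf. Index the $s$ columns by pairs $(t',\ell')$ with $\ell'$ a negative leaf. Define the affine map

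$$
Z(x)_{(t,\ell),(t',\ell')}=
\begin{cases}
2x^t_\ell-1,&t>t',\\
x^t_\ell-x^t_{\ell'},&t=t',\\
1-2x^{t'}_{\ell'},&t<t'.
\end{cases}
$$

A depth-one probe has entries in $\{0,1\}$, and its last nonzero block is a coordinate vector. Positive probes therefore map to row matrices, and negative probes map to column matrices.

If $x$ is within $\eta'$ of a probe, then $Z(x)/(1+2\eta')$ lies in the cube and is within $4\eta'=1/(2L)$ of the corresponding matrix. The function $x\mapsto G\big(Z(x)/(1+2\eta')\big)$ now contradicts Proposition A.2, whose dimension condition $2s\le2^{L'}$ holds. Hence $q<N=O\big((\log m+1/\eta)^{80}\big)$. $\square$
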